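# The Exact Step-Size Bound for the Hybrid Extragradient Chen–Teboulle Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of $f(x)+g(z)$ subject to $Ax=z$ in real Hilbert spaces, where $f$ and $g$ are closed proper convex functions and a saddle point exists. The two subproblems of the Chen–Teboulle method are solved by hybrid extragradient steps with fixed relative tolerances $\sigma_1,\sigma_2\in[0,1)$, and the multiplier is updated at the approximate solutions. We prove weak convergence for every constant step $\lambda>0$ with

$$\lambda^2\Big(\frac{3-\sigma_1}{1-\sigma_1}\|A\|^2+\frac{3-\sigma_2}{1-\sigma_2}\Big)<4,$$

and for slowly varying steps in a compact part of this range. For these steps, the convergence is strong and R-linear, uniformly for bounded sets of starting points, if and only if the saddle point operator satisfies an error bound on bounded sets. The step bound is exact for every $A$ and every pair of tolerances. Above it, the method can diverge on a strongly convex quadratic problem. At equality, uniform linear convergence can fail although the error bound holds.

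## 1. INTRODUCTION

Let $H_1$ and $H_2\ne\{0\}$ be real Hilbert spaces. Let $f$ and $g$ be closed proper convex functions on $H_1$ and $H_2$, and let $A:H_1\to H_2$ be linear and bounded. We consider the problem

$$\min\{f(x)+g(z):\ Ax=z\}.\tag{P}$$

The Lagrangian $f(x)+g(z)+\langle y,Ax-z\rangle$ and the augmented Lagrangian of (P) have the same saddle points. They are the zeros of the maximal monotone operator

$$M(x,z,y)=(\partial f(x)+A^*y)\times(\partial g(z)-y)\times\{z-Ax\},$$

that is, the solutions of the system

$$-A^*y\in\partial f(x),\qquad y\in\partial g(z),\qquad Ax=z.\tag{S}$$

We write $\Omega$ for the solution set of (S) and assume throughout that $\Omega\neq\emptyset$. Standard facts about monotone operators can be found in [5].

Rockafellar's proximal method of multipliers [18] solves (S), but its subproblem couples $x$ and $z$. Chen and Teboulle [8] removed the coupling by predicting the multiplier. In finite dimensions they proved convergence for steps below $1/(2\max\{\|A\|,1\})$, and a linear rate when $M^{-1}$ is Lipschitz continuous at zero. For exact subproblems the range was later enlarged to $\lambda^2(1+\|A\|^2)<1$ (see Becker [6]). Ma [15], using work of He, Ma and Yuan [9], enlarged it to

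$$\lambda^2(1+\|A\|^2)<4/3.\tag{1.1}$$

See [4, 12] for the constant $4/3$ and its tightness in primal-dual methods. For the exact primal-dual method on semidefinite programs, Jiang [10] showed in this whole range that uniform local linear convergence is equivalent to metric subregularity.

Relative errors are usually handled by the hybrid extragradient step of Solodov and Svaiter [20]. Decomposition methods built on this step were given by Solodov [19], Lotito, Parente and Solodov [13], and Monteiro and Svaiter [17]. Recent relative-error splitting schemes appear in [2, 16], and [16] includes linear rates under metric subregularity. These works obtain sufficient conditions by treating a whole iteration as one hybrid proximal or projection step. For the method studied here, with tolerances $\sigma_1$ for $f$ and $\sigma_2$ for $g$, this kind of argument gives

$$\lambda^2\Big(\frac{\|A\|^2}{1-\sigma_1^2}+\frac1{1-\sigma_2^2}\Big)<1,\tag{1.2}$$

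which does not reach (1.1) even when the errors vanish.

Our starting point is the article [1]. It applies the hybrid step to each Chen–Teboulle subproblem in Hilbert spaces. It asserts weak convergence, and a linear rate when $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are Lipschitz continuous at zero.

In this paper we find the exact relation between the step and the two tolerances. Put

$$\gamma(\sigma)=\frac{3-\sigma}{4(1-\sigma)},\qquad \lambda^*=\big(\gamma(\sigma_1)\|A\|^2+\gamma(\sigma_2)\big)^{-1/2}.\tag{1.3}$$

For constant or slowly varying steps in a compact subset of $(0,\lambda^*)$, we prove boundedness (Theorem 1) and weak convergence (Theorem 2), and we characterize uniform linear convergence (Theorem 3). Theorem 4 shows that $\lambda^*$ cannot be increased for any $A,\sigma_1,\sigma_2$.

When $\sigma_1=\sigma_2=0$, the condition $\lambda<\lambda^*$ is (1.1). Since $(1-\sigma^2)\gamma(\sigma)=1-(1-\sigma)^2/4<1$, the condition is strictly weaker than (1.2) for all tolerances. To our knowledge it is new whenever one of the tolerances is positive.

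The displayed formulas of [1] were missing from the copy available to us, so we address both natural forms of the multiplier update. Our algorithm updates the multiplier at the approximate solutions, as in [19]. Example 1 shows that updating it at the corrected points can cause divergence for every fixed $\sigma_1>0$ and every constant step. Example 2 shows that the Lipschitz hypothesis of [1] does not by itself give a linear rate, even without errors. Corollary 1 supplies separate conditions on $f$ and $g$ that do.

## 2. THE MAIN RESULTS

Let $T$ be maximal monotone on a Hilbert space $H$, and let $\varepsilon\ge0$. The enlargement $T^\varepsilon(\xi)$ is the set of all $s$ such that $\langle s-s',\xi-\xi'\rangle\ge-\varepsilon$ whenever $s'\in T(\xi')$. For $T=\partial f$ it contains the $\varepsilon$-subdifferential.

We use the *transportation formula* [7]. If $s\in T^\varepsilon(\xi)$, $s'\in T^{\varepsilon'}(\xi')$ and $\eta\in[0,1]$, then

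$$\begin{gathered}\hat\varepsilon:=\eta\varepsilon+(1-\eta)\varepsilon'+\eta(1-\eta)\langle s-s',\xi-\xi'\rangle\ge0,\\ \eta s+(1-\eta)s'\in T^{\hat\varepsilon}\big(\eta\xi+(1-\eta)\xi'\big).\end{gathered}\tag{2.1}$$

A *hybrid step* [20] for $T$ from $u$, with step $\lambda>0$, linear term $q$ and tolerance $\sigma\in[0,1)$, is any choice of $\tilde u,v,u^+$ and $\varepsilon\ge0$ such that

$$v-q\in T^\varepsilon(\tilde u),\qquad \|\lambda v+\tilde u-u\|^2+2\lambda\varepsilon\le\sigma^2\|\tilde u-u\|^2,\qquad u^+=u-\lambda v.\tag{2.2}$$

The exact step $\tilde u=u^+=(I+\lambda T)^{-1}(u-\lambda q)$, with $\varepsilon=0$, is always admissible.

To treat the two blocks together, write

$$u=(u_1,u_2)=(x,z),\quad w=(u,y),\quad T_1=\partial f,\quad T_2=\partial g,\quad K_1=A,\quad K_2=-I,$$

and $Ku=K_1u_1+K_2u_2=Ax-z$. Product spaces carry the usual Hilbert norm.

**Algorithm 1.** Choose $w^0=(u^0,y^0)$. For $k=0,1,\dots$:

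1. Compute $p^k=y^k+\lambda_kKu^k$.
2. For $i=1,2$, perform a hybrid step for $T_i$ from $u_i^k$, with step $\lambda_k$, linear term $K_i^*p^k$ and tolerance $\sigma_i$. This gives $\tilde u_i^k,\ v_i^k,\ \varepsilon_{i,k},\ u_i^{k+1}$.
3. Set $y^{k+1}=y^k+\lambda_kK\tilde u^k$.

We call the steps *admissible* if $\inf_k\lambda_k>0$ and one of the following conditions holds:

- **(C1)** $\lambda_{k+1}-\lambda_k\to0$ and $\limsup_k\lambda_k<\lambda^*$.
- **(C2)** The number $\lambda=\limsup_k\lambda_k$ satisfies (1.2).

Condition (C1) is the new case. Condition (C2) is the classical one, included to cover steps that vary arbitrarily.

We first record some elementary properties. For a hybrid step put

$$a=u-\tilde u,\qquad e=\tilde u-u^+,\qquad D=\|a\|^2-\|e\|^2-2\lambda\varepsilon .$$

Then $\lambda v=a+e$, and the inequality in (2.2) reads $\|e\|^2+2\lambda\varepsilon\le\sigma^2\|a\|^2$.

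**Property 1.** $\|e\|\le\|a\|$, $\ \lambda\|v\|\le2\|a\|$, $\ 2\lambda\varepsilon\le\|a\|^2$ and $D\ge(1-\sigma^2)\|a\|^2$.

**Property 2.** If $0\in T(0)$, then $\|u^+\|^2+2\lambda\langle q,\tilde u\rangle+D\le\|u\|^2$.

**Property 3.** If $0\in T(0)$, then $\|a\|\le C(\|u\|+\lambda\|q\|)$, where $C$ depends only on $\sigma$.

**Property 4.** In Algorithm 1, with $a^k=u^k-\tilde u^k$, every $w^*\in\Omega$ satisfies

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\sum_{i=1}^2(1-\sigma_i^2)\|a_i^k\|^2-\lambda_k^2\|Ku^k\|^2+\lambda_k^2\|Ka^k\|^2 .$$

Property 1 is immediate. Property 2 follows from $\langle v-q,\tilde u\rangle\ge-\varepsilon$ and the identity

$$\|u\|^2-\|u^+\|^2=2\lambda\langle v,\tilde u\rangle+\|a\|^2-\|e\|^2.$$

Together they give $(1-\sigma^2)\|a\|^2\le\|u\|^2+2\lambda\|q\|(\|u\|+\|a\|)$, which implies Property 3.

For Property 4 we translate $w^*=(u^*,y^*)$ to the origin. That is, we subtract $u^*$ from $u^k,\tilde u^k$, subtract $y^*$ from $y^k,p^k$, and replace $T_i$ by $T_i(\cdot+u_i^*)+K_i^*y^*$. Since $Ku^*=0$, the algorithm keeps its form and $a^k$, $Ku^k$ are unchanged. Moreover, now $0\in T_i(0)$. From

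$$y^k=p^k-\lambda_kKu^k,\qquad y^{k+1}=p^k-\lambda_kKa^k\tag{2.3}$$

we obtain

$$\|y^{k+1}\|^2-\|y^k\|^2=2\lambda_k\langle p^k,K\tilde u^k\rangle+\lambda_k^2\big(\|Ka^k\|^2-\|Ku^k\|^2\big).$$

Adding Property 2 for both blocks proves Property 4.

To go beyond (1.2), we compare each approximate solution with a geometric average of the earlier ones. The idea of combining monotonicity with a convolution kernel comes from the multipliers of Zames and Falb [21], which were used for optimization algorithms in [11]. Here (2.1) makes the idea applicable to enlargements, and the next lemma provides a kernel that gives the exact constant.

**Lemma 1.** *Let $0<\sigma<1$ and $t=1-\sigma$, and let $\eta\in(0,1)$ solve $\sigma(1-\eta)^2=2t\eta$. Let $U$ be a unitary operator on a real Hilbert space. For vectors $a,b,e$ in this space, define*

$$X_*=(I-\eta U)^{-1}(a+Ue),\qquad Y_*=(I-\eta U)^{-1}\big((I-U)(a+e)-Ub\big).$$

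*Then*

$$Q:=\gamma(\sigma)\|b\|^2+2\langle b,a\rangle+t\|a\|^2+\frac t\sigma\big(\|e\|^2+2\eta\langle X_*,Y_*\rangle\big)\ge0 .$$

**Proof.** Put $\gamma=\gamma(\sigma)$ and

$$L=2I-U-U^*,\qquad N=2tI+\sigma L,\qquad W=N+L.$$

These operators are self-adjoint and commute with each other and with $U,U^*$. Also $0\preceq L\preceq4I$. Hence $[\xi,\xi']=\langle N^{-1}\xi,\xi'\rangle$ is an inner product for which $U$ is still unitary. Since

$$(I-\eta U)(I-\eta U)^*=(1-\eta)^2I+\eta L=\frac\eta\sigma N,$$

we have

$$\frac{2\eta}\sigma\langle X_*,Y_*\rangle=2\big[a+Ue,\ (I-U)(a+e)-Ub\big]=[La,a]-[Le,e]-2[b,U^*a+e].$$

In the last step the terms containing both $a$ and $e$ cancel. Substituting in $Q$ gives

$$Q=\gamma[Nb,b]+\Big(t[Wa,a]+2[(N-tU)b,a]\Big)+\Big(\frac{2t^2}\sigma[e,e]-2t[b,e]\Big).$$

Completing the squares in $a$ and in $e$, we find

$$Q\ge[(tW)^{-1}Gb,b],\qquad G=tW\Big(\gamma N-\frac\sigma2I\Big)-(N-tU^*)(N-tU).$$

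Direct calculation gives

$$(N-tU^*)(N-tU)=NL+t^2I,\qquad \frac{\sigma t}2W+t^2I=\frac{t(1+\sigma)}2N .$$

Using $W=2tI+(1+\sigma)L$, we conclude that

$$G=N\Big(\frac{3-\sigma}4W-\frac{t(1+\sigma)}2I-L\Big)=\frac{t^2}4N(4I-L).$$

Therefore $Q\ge\frac t4\langle W^{-1}(4I-L)b,b\rangle\ge0$. ∎

**Lemma 2.** *Let $0<\sigma<1$ and $\theta>0$. There are $\chi,c,C>0$, depending only on $\sigma$ and $\theta$, with the following property. Consider consecutive hybrid steps $u^k\to u^{k+1}$, $k\ge0$, for a maximal monotone operator $T$, with tolerance $\sigma$, linear terms $q^k$, and steps satisfying $|\lambda_{k+1}/\lambda_k-1|\le\chi$. Put $b^k=\lambda_k(q^{k+1}-q^k)$. If $a=(a^k)$ and $b=(b^k)$ are square summable, then*

$$J:=\sum_{k\ge0}\big(D_k+2\langle b^k,a^k\rangle\big)\ge c\|a\|^2-(\gamma(\sigma)+\theta)\|b\|^2-C\|a^0\|^2,$$

*where $\|a\|$ and $\|b\|$ are the $\ell^2$ norms.*

**Proof.** Take $t,\eta$ as in Lemma 1. We first require $\chi\le1$ and $\eta(1+\chi)\le(1+\eta)/2$. The constants $C_1,C_2,\dots$ below depend only on $\sigma$. Put

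$$E=2\sum_{k\ge0}\lambda_k\varepsilon_k,\qquad r=(\|a\|^2+\|b\|^2)^{1/2}.$$

Summing the error criterion gives $\|e\|^2+E\le\sigma^2\|a\|^2$. We subtract the nonnegative number $\sigma^{-1}(\sigma^2\|a\|^2-\|e\|^2-E)$ from $J=2\langle b,a\rangle+\|a\|^2-\|e\|^2-E$ and obtain

$$J\ge2\langle b,a\rangle+t\|a\|^2+\frac t\sigma\big(\|e\|^2+E\big).\tag{2.4}$$

Next we bound $E$ from below. Let $s^k=v^k-q^k\in T^{\varepsilon_k}(\tilde u^k)$. Starting from $(\hat u^0,\hat s^0,\hat\varepsilon_0)=(\tilde u^0,s^0,\varepsilon_0)$ and $X^0=Y^0=0$, define for $k\ge1$

$$\hat u^k=\eta\hat u^{k-1}+(1-\eta)\tilde u^k,\qquad \hat s^k=\eta\hat s^{k-1}+(1-\eta)s^k,$$

$$X^k=\hat u^{k-1}-\tilde u^k,\qquad Y^k=\lambda_k(s^k-\hat s^{k-1}).$$

By (2.1) and induction, $\hat s^k\in T^{\hat\varepsilon_k}(\hat u^k)$ for numbers $\hat\varepsilon_k\ge0$ satisfying

$$\lambda_k\hat\varepsilon_k=\eta\lambda_k\hat\varepsilon_{k-1}+(1-\eta)\big(\lambda_k\varepsilon_k-\eta\langle X^k,Y^k\rangle\big).$$

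Since $\eta\lambda_k\le\lambda_{k-1}$ and $2\lambda_0\varepsilon_0\le\|a^0\|^2$, summation gives

$$2\eta\sum_{k=1}^m\langle X^k,Y^k\rangle\le E+\frac{\|a^0\|^2}{1-\eta}\qquad(m\ge1).\tag{2.5}$$

We have $\tilde u^{k-1}-\tilde u^k=e^{k-1}+a^k$ and $\lambda_kv^k=a^k+e^k$. Hence, for $k\ge1$,

$$X^k=\eta X^{k-1}+a^k+e^{k-1},$$

$$Y^k=a^k+e^k+\frac{\lambda_k}{\lambda_{k-1}}\big(\eta Y^{k-1}-a^{k-1}-e^{k-1}-b^{k-1}\big).$$

The coefficients of $X^{k-1}$ and $Y^{k-1}$ are at most $(1+\eta)/2<1$. Young's convolution inequality therefore gives $\|X\|+\|Y\|\le C_1r$.

Extend all sequences by zero to negative indices. Let $U$ be the shift $(U\xi)^k=\xi^{k-1}$ on $\ell^2(\mathbb Z;H)$, and let $X_*,Y_*$ be as in Lemma 1. The sequence $(I-\eta U)(X-X_*)$ equals $-a^0$ at $k=0$ and vanishes elsewhere. The sequence $(I-\eta U)(Y-Y_*)$ vanishes for $k<0$, equals $-(a^0+e^0)$ at $k=0$, and for $k\ge1$ equals

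$$\Big(\frac{\lambda_k}{\lambda_{k-1}}-1\Big)\big(\eta Y^{k-1}-a^{k-1}-e^{k-1}-b^{k-1}\big).$$

Thus $\|X-X_*\|+\|Y-Y_*\|\le C_2(\|a^0\|+\chi r)$. Letting $m\to\infty$ in (2.5) and using $\|a^0\|\le r$, we get

$$E\ge2\eta\langle X_*,Y_*\rangle-C_3r(\|a^0\|+\chi r).$$

We insert this in (2.4), apply Lemma 1, and use $r\|a^0\|\le\chi r^2+\|a^0\|^2/\chi$. The result is

$$J\ge-\gamma(\sigma)\|b\|^2-C_4\chi r^2-\frac{C_4}\chi\|a^0\|^2.\tag{2.6}$$

Dropping the last term of (2.4) also gives

$$J\ge\frac t2\|a\|^2-\frac2t\|b\|^2.\tag{2.7}$$

Let $\beta=\min\{1,t\theta/4\}$, and decrease $\chi$ so that $C_4\chi\le\min\{\beta t/4,\theta/2\}$. Adding $1-\beta$ times (2.6) to $\beta$ times (2.7) proves the lemma with $c=\beta t/4$. ∎

We can now prove the main results. Define the residual of Algorithm 1 by

$$R_k=\|a^k\|^2+\|Ku^k\|^2 .$$

### Theorem 1

*Suppose that the steps are admissible. There is a constant $C$, depending only on $\|A\|,\sigma_1,\sigma_2$ and $\{\lambda_k\}$, such that every sequence generated by Algorithm 1 satisfies*

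$$\sup_{k\ge n}\|w^k-w^*\|^2+\sum_{k\ge n}R_k\le C\|w^n-w^*\|^2\qquad(n\ge0,\ w^*\in\Omega).\tag{2.8}$$

**Proof.** Translate $w^*$ to the origin as above. The steps are bounded, so Properties 3 and 4 give

$$\|w^{k+1}\|^2+R_k\le C\|w^k\|^2.\tag{2.9}$$

It is therefore enough to prove (2.8) for $n\ge n_0$, where $n_0$ depends only on the listed data.

Under (C2), the Cauchy–Schwarz inequality gives $\lambda_k^2\|Ka^k\|^2\le\Gamma\sum_i(1-\sigma_i^2)\|a_i^k\|^2$ for all large $k$, with a fixed $\Gamma<1$. Summing Property 4 then proves the claim.

Now assume (C1). A step with zero tolerance also satisfies (2.2) with any positive tolerance, and $\lambda^*$ is continuous in $(\sigma_1,\sigma_2)$. So we may assume $\sigma_1,\sigma_2>0$. Choose $\bar\lambda>\limsup_k\lambda_k$ and $\theta>0$ such that

$$\Gamma:=\bar\lambda^2\sum_{i=1}^2(\gamma(\sigma_i)+\theta)\|K_i\|^2<1 .$$

Let $\chi$ be the smaller of the two numbers given by Lemma 2 for $\sigma_1$ and $\sigma_2$. Choose $n_0$ so that $\lambda_k\le\bar\lambda$ and $|\lambda_{k+1}/\lambda_k-1|\le\chi$ for $k\ge n_0$. Fix $n\ge n_0$ and renumber the iterations so that $n=0$. The constants below do not depend on $n$.

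Fix $m\ge1$. In block $i$, keep the steps $k=0,\dots,m$ of the algorithm, whose linear terms are $q_i^k=K_i^*p^k$. For $k>m$, continue instead with exact steps of length $\lambda_k$ and linear terms $q_i^k=0$. Summing Property 2 along this auxiliary sequence gives

$$\sum_{k\ge0}D_{i,k}+2\sum_{k=0}^m\lambda_k\langle q_i^k,\tilde u_i^k\rangle\le\|u_i^0\|^2 .$$

In particular, $a_i$ is square summable. The sequence $b_i^k=\lambda_k(q_i^{k+1}-q_i^k)$ vanishes for $k>m$, so Lemma 2 applies. Let $J_i$ be the corresponding sum. Since $\tilde u_i^k=u_i^k-a_i^k$ and $q_i^{m+1}=0$,

$$\sum_{k=0}^m\lambda_k\langle q_i^k,\tilde u_i^k\rangle=\lambda_0\langle q_i^0,u_i^0\rangle+\sum_{k<m}\langle q_i^{k+1},\lambda_{k+1}u_i^{k+1}-\lambda_ka_i^k\rangle+\sum_{k=0}^m\langle b_i^k,a_i^k\rangle .$$

By (2.3), $K(\lambda_{k+1}u^{k+1}-\lambda_ka^k)=p^{k+1}-p^k$. Adding the two blocks therefore gives

$$J_1+J_2+2\lambda_0\langle p^0,Ku^0\rangle+2\sum_{k<m}\langle p^{k+1},p^{k+1}-p^k\rangle\le\|u^0\|^2 .$$

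The last term on the left equals $\Pi_m-\|p^0\|^2$, where

$$\Pi_m=\|p^m\|^2+\sum_{k<m}\|p^{k+1}-p^k\|^2 .$$

Also $\|p^0\|^2-2\lambda_0\langle p^0,Ku^0\rangle\le\|y^0\|^2$ by (2.3). Hence

$$J_1+J_2+\Pi_m\le\|w^0\|^2 .$$

By the definition of $q_i^k$, we have $\|b_i\|^2\le\bar\lambda^2\|K_i\|^2\Pi_m$. Lemma 2 and (2.9) now yield

$$c\sum_{k=0}^m\|a^k\|^2+(1-\Gamma)\Pi_m\le\|w^0\|^2+C\|a^0\|^2\le C'\|w^0\|^2 .$$

This inequality involves only the iterates of Algorithm 1, and $m$ is arbitrary. Since

$$\lambda_{k+1}Ku^{k+1}=p^{k+1}-p^k+\lambda_kKa^k$$

and $\inf_k\lambda_k>0$, we obtain $\sum_kR_k\le C\|w^0\|^2$. Summing Property 4 then gives $\sup_k\|w^k\|^2\le C\|w^0\|^2$. ∎

### Theorem 2

*Suppose that the steps are admissible. Then every sequence $\{w^k\}$ generated by Algorithm 1 converges weakly to a solution of (S).*

**Proof.** Put $\tilde w^k=(\tilde u^k,p^k)$, $V^k=(v^k,-K\tilde u^k)$ and $\varepsilon_k=\varepsilon_{1,k}+\varepsilon_{2,k}$. The linear part of $M$ is skew, so $V^k\in M^{\varepsilon_k}(\tilde w^k)$. Define

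$$\omega^k=(I+M)^{-1}(\tilde w^k+V^k),\qquad \nu^k=\tilde w^k+V^k-\omega^k\in M(\omega^k).$$

Then

$$-\|\tilde w^k-\omega^k\|^2=\langle V^k-\nu^k,\tilde w^k-\omega^k\rangle\ge-\varepsilon_k .$$

By Property 1 and the bounds on the steps, each of $\|\tilde w^k-w^k\|$, $\|V^k\|$ and $\sqrt{\varepsilon_k}$ is at most a constant times $\sqrt{R_k}$. Since also $w^{k+1}=w^k-\lambda_kV^k$, we have

$$\|\omega^k-w^k\|+\|\nu^k\|+\|w^{k+1}-w^k\|\le C\sqrt{R_k}.\tag{2.10}$$

By Theorem 1, $\{w^k\}$ is bounded and $R_k\to0$. The graph of $M$ is sequentially weak-strong closed, so (2.10) shows that every weak sequential cluster point of $\{w^k\}$ lies in $\Omega$. Property 4 and $\sum_k\|a^k\|^2<\infty$ show that $\|w^k-w^*\|$ converges for each $w^*\in\Omega$. Opial's lemma [5, Lemma 2.47] now gives weak convergence to a point of $\Omega$. ∎

The next proof combines (2.8) with an error bound argument of a known type; compare [10, 14].

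### Theorem 3

*Suppose that the steps are admissible. The following statements are equivalent.*

**(i)** *For every bounded set $B$ there is $\kappa>0$ such that*

$$\operatorname{dist}(w,\Omega)\le\kappa\|V\|\qquad(w\in B,\ V\in M(w)).$$

**(ii)** *For every bounded set $B$ there are $C>0$ and $\rho\in(0,1)$ such that every sequence generated by Algorithm 1 from $w^0\in B$ converges strongly to some $w^\infty\in\Omega$, with*

$$\|w^k-w^\infty\|\le C\rho^k\operatorname{dist}(w^0,\Omega)\qquad(k\ge0).$$

**Proof.** Assume (i). By (2.8) and (2.10), all points $\omega^k$ arising from $w^0\in B$ lie in one bounded set. Applying (i) on that set gives

$$\operatorname{dist}(w^k,\Omega)\le\|w^k-\omega^k\|+\kappa\|\nu^k\|\le C\sqrt{R_k}.$$

Let $S_n=\sum_{k\ge n}R_k$. Taking the infimum over $w^*$ in (2.8), we find $C'>1$ such that

$$S_n\le C\operatorname{dist}(w^n,\Omega)^2\le C'R_n=C'(S_n-S_{n+1}).$$

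With $\rho^2=1-1/C'$, it follows that

$$R_n\le S_n\le\rho^{2n}S_0\le C\rho^{2n}\operatorname{dist}(w^0,\Omega)^2 .$$

By (2.10), $\|w^{n+1}-w^n\|\le C\rho^n\operatorname{dist}(w^0,\Omega)$. Summing over $n\ge k$ gives strong convergence and the stated estimate. The limit lies in $\Omega$ by Theorem 2.

Conversely, assume (ii). Let $\Phi_k$ be the map $w^k\mapsto w^{k+1}$ when both steps are exact. Resolvents are nonexpansive, so the maps $\Phi_k$ have a common Lipschitz constant $\ell$.

Take $w=(u,y)\in B$ and $V=(s+K^*y,-Ku)\in M(w)$, where $s_i\in T_i(u_i)$. Since $u_i=(I+\lambda_kT_i)^{-1}(u_i+\lambda_ks_i)$, the point $(u^+,y^+)=\Phi_kw$ satisfies

$$\|u^+-u\|\le\lambda_k\|s+K^*y\|+\lambda_k^2\|K\|\,\|Ku\|,\qquad y^+-y=\lambda_kKu+\lambda_kK(u^+-u).$$

Hence $\|\Phi_kw-w\|\le C\|V\|$. The exact sequence starting at $w^0=w$ therefore satisfies

$$\|w^{k+1}-w\|\le\ell\|w^k-w\|+C\|V\|.$$

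By (ii) there is an $n$, independent of $w\in B$, such that $\operatorname{dist}(w^n,\Omega)\le\frac12\operatorname{dist}(w,\Omega)$. Then

$$\operatorname{dist}(w,\Omega)\le2\|w^n-w\|\le2C(1+\ell+\dots+\ell^{n-1})\|V\|.\qquad∎$$

Theorem 3 requires neither a unique solution nor tolerances that tend to zero. It also yields conditions in the style of [1, 8]. A set-valued map $F$ is *Lipschitz continuous at* $\xi^*$ if $F(\xi^*)=\{\pi^*\}$ and there is $\ell$ such that $\|\pi-\pi^*\|\le\ell\|\xi-\xi^*\|$ for all $\xi$ near $\xi^*$ and all $\pi\in F(\xi)$.

**Corollary 1.** *Statement (i) of Theorem 3 holds, and hence so does (ii) for admissible steps, in each of the following cases.*

**(a)** *$M^{-1}$ is Lipschitz continuous at zero.*

**(b)** *For some $w^*=(x^*,z^*,y^*)\in\Omega$, the map $(\partial f)^{-1}$ is Lipschitz continuous at $-A^*y^*$ and $\partial g$ is Lipschitz continuous at $z^*$.*

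**Proof.** The function $\operatorname{dist}(\cdot,\Omega)$ is bounded on $B$, so it suffices to prove (i) for small $\|V\|$. This settles (a).

For (b) we use the following result of [3]. If $\varphi$ is closed, proper and convex on a Hilbert space, and $(\partial\varphi)^{-1}$ is Lipschitz continuous at $\bar s$ with value $\bar\xi$, then for some $c>0$ and all $\xi$ near $\bar\xi$,

$$\varphi(\xi)\ge\varphi(\bar\xi)+\langle\bar s,\xi-\bar\xi\rangle+c\|\xi-\bar\xi\|^2 .$$

By convexity this holds on any bounded set, with a smaller $c$. On that set it implies $\langle s-\bar s,\xi-\bar\xi\rangle\ge c\|\xi-\bar\xi\|^2$ for $s\in\partial\varphi(\xi)$.

Apply this to $f$ and to the conjugate $g^*$, for which $(\partial g^*)^{-1}=\partial g$. For $w\in B$ and $V=(V_1,V_2,V_3)\in M(w)$ with $\|V\|\le1$, we obtain

$$\langle V,w-w^*\rangle\ge c\big(\|x-x^*\|^2+\|y+V_2-y^*\|^2\big).$$

Since $z-z^*=A(x-x^*)+V_3$, it follows that $\|w-w^*\|^2\le C(\|V\|\,\|w-w^*\|+\|V\|^2)$. This implies (i). ∎

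We now show that the bound $\lambda^*$ is exact.

### Theorem 4

*Fix any bounded linear operator $A$ and any $\sigma_1,\sigma_2\in[0,1)$, and let $\lambda_k\equiv\lambda$.*

**(a)** *If $\lambda>\lambda^*$, there is $\mu>0$ such that Algorithm 1 can generate an unbounded sequence for $f=\frac\mu2\|\cdot\|^2$, $g=\frac\mu2\|\cdot\|^2$. This problem satisfies statement (i) of Theorem 3.*

**(b)** *If $\lambda=\lambda^*$ and $f=0$, $g=0$, then (i) holds but (ii) fails. If in addition $\|A\|^2$ is an eigenvalue of $AA^*$, as it is in finite dimensions, then Algorithm 1 can generate a sequence that does not converge weakly.*

*Consequently, (i) implies (ii) for all $f,g$ with $\Omega\ne\emptyset$ if and only if $\lambda<\lambda^*$.*

**Proof.** Take $f$ and $g$ as in (a), with $\mu\ge0$, and put $t_i=1-\sigma_i$. In each hybrid step choose $\varepsilon_i=0$, $\tilde u_i=u_i-a_i$ and $v_i=\mu\tilde u_i+K_i^*p$, where

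$$(t_i+\lambda\mu)a_i=\lambda(\mu u_i+K_i^*p).\tag{2.11}$$

Then $\lambda v_i=t_ia_i$ and $e_i=-\sigma_ia_i$, so (2.2) holds. With these choices, one iteration is a bounded linear operator $\Phi$. For $h\ge1$ define

$$d_i=(1+h)\Big(1+\frac{\lambda\mu}{t_i}\Big)-\lambda\mu>0,\qquad c_i=\frac1{d_i}\Big(1+\frac1{t_i}-\frac1{1+h}\Big),$$

$$\psi(h,\mu)=\lambda^2(c_1\|A\|^2+c_2).$$

We claim that $-h$ is an approximate eigenvalue of $\Phi$ whenever $\psi(h,\mu)=1$. For a unit vector $\pi\in H_2$, define $w=(u,y)$ by

$$u_i=\frac\lambda{d_i}K_i^*\pi,\qquad y=\lambda\sum_{i=1}^2\Big(\frac1{t_i}-\frac1{1+h}\Big)K_iu_i .$$

Then $\|w\|\ge\lambda/d_2$, and the predictor is $p=y+\lambda Ku=\lambda^2(c_1AA^*+c_2I)\pi$. If $p$ is replaced by $\pi$ in (2.11), we get $a_i=(1+h)u_i/t_i$, and the iteration returns $-hw$. Therefore

$$\|\Phi w+hw\|\le C\|p-\pi\|=C\lambda^2c_1\big\|AA^*\pi-\|A\|^2\pi\big\|.\tag{2.12}$$

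The number $\|A\|^2$ is an approximate eigenvalue of the positive operator $AA^*$, so the claim follows.

Note that $\psi(1,0)=(\lambda/\lambda^*)^2$ and that $\psi(h,\mu)\to0$ as $h\to\infty$. If $\lambda>\lambda^*$, then for small $\mu>0$ there is $h>1$ with $\psi(h,\mu)=1$. Thus $\|\Phi^k\|\ge h^k$, and the uniform boundedness principle gives an unbounded orbit. Statement (i) holds by Corollary 1(b). This proves (a).

Now let $\lambda=\lambda^*$ and $\mu=0$. Then $M(u,y)=(K^*y,-Ku)$ and $KK^*=AA^*+I\succeq I$. Hence $\Omega=\ker K\times\{0\}$, and (i) holds with $\kappa=1$. By the claim, $-1$ is an approximate eigenvalue of $\Phi$, so $\|\Phi^{k+1}-\Phi^k\|\ge2$ for all $k$. This contradicts (ii) for the unit ball. If $AA^*\pi=\|A\|^2\pi$ for a unit vector $\pi$, then (2.12) gives the orbit $(-1)^kw$ with $w\ne0$. This proves (b).

The last assertion follows from (a), (b) and Theorem 3. ∎

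For equal tolerances, the condition $\lambda<\lambda^*$ becomes

$$\lambda^2(1+\|A\|^2)<\frac{4(1-\sigma)}{3-\sigma}.$$

For instance, take $\|A\|=1$ and the Chen–Teboulle value $\lambda=1/2$. Weak convergence is then guaranteed for $\sigma<5/7$, while divergence can occur for every $\sigma>5/7$. Theorem 4 concerns constant steps, and we do not claim that (C2) is sharp for arbitrarily varying steps.

We close with the two examples announced in the introduction.

**Example 1 (the multiplier update).** Replace step 3 of Algorithm 1 by $y^{k+1}=y^k+\lambda Ku^{k+1}$, and fix any $\lambda>0$ and $\sigma_1\in(0,1)$. Let $H_1=\mathbb R^2$ and $H_2=\mathbb R$, and let $\iota$ be the indicator function of $\{0\}$. For $0<\tau\le1$ take

$$A(\xi_1,\xi_2)=\xi_1+\tau\xi_2,\qquad f(\xi_1,\xi_2)=\iota(\xi_1)+\frac\mu2\xi_2^2,\qquad g=\iota .$$

For $\mu>0$ both functions are strongly convex, and $M^{-1}$ is a single-valued linear map.

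Keep $z^k=0$ by exact steps. In the first block choose

$$\xi_2^+=\frac{\xi_2-\lambda\tau p}{1+\lambda\mu},\qquad \xi_1^+=\sigma_1(\xi_2-\xi_2^+),\qquad \tilde x=(0,\xi_2^+),\qquad v=\frac{x-x^+}\lambda,\qquad\varepsilon=0 .$$

These choices satisfy (2.2), and the iteration is linear in $(\xi_1,\xi_2,y)$. For $\mu=0$ and a complex number $\zeta\ne0,1$, set

$$\xi_1=\frac{\sigma_1\lambda\tau}\zeta,\qquad \xi_2=-\frac{\lambda\tau}{\zeta-1},\qquad y=\frac{\lambda\zeta(\xi_1+\tau\xi_2)}{\zeta-1}.$$

This is an eigenvector with eigenvalue $\zeta$ provided that its predictor equals $1$, that is,

$$\zeta(\zeta-1)^2=\lambda^2\tau(2\zeta-1)\big(\sigma_1(\zeta-1)-\tau\zeta\big).$$

Put $\zeta=1+\tau s$ and divide by $\tau^2$. As $\tau\to0$, the equation tends to $s^2-\lambda^2\sigma_1s+\lambda^2=0$, whose roots have positive real parts. By Hurwitz's theorem, for small $\tau$ there is an eigenvalue with $|\zeta|>1$. It persists for small $\mu>0$, so the modified method has an unbounded orbit.

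**Example 2 (the Lipschitz hypothesis).** Let $H_1=H_2=\mathbb R$, $A=1$ and

$$f(s)=g(s)=\tfrac12s^2+\tfrac34|s|^{4/3}.$$

Then $\Omega=\{0\}$, and $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are globally Lipschitz. Use exact steps with a constant $\lambda\in(0,1/2]$. By Property 4, $\|w^k\|$ is nonincreasing, and by Theorem 2 it tends to zero. The optimality conditions of the subproblems give

$$\lambda|x^{k+1}|^{1/3}\le|x^k-\lambda p^k|,\qquad \lambda|z^{k+1}|^{1/3}\le|z^k+\lambda p^k| .$$

Hence there is $C$ such that $|x^k|,|z^k|\le|y^k|$ implies

$$|x^{k+1}|,\ |z^{k+1}|,\ |y^{k+1}-y^k|\le C|y^k|^3 .$$

Start from $(0,0,y^0)$ with $0<C|y^0|^2\le1/2$. By induction, $y^k\ne0$ and $|x^k|,|z^k|\le|y^k|$ for all $k$. Therefore $y^{k+1}/y^k\to1$, and the convergence is not R-linear.
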